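# On Link Removal in Networks with a Super-Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in network coding is how much a single link can contribute to the capacity region. Ho, Effros and Jalali answered it for acyclic networks of noiseless links with arbitrary demands in which all messages enter through one node: deleting a link of capacity $\epsilon$ costs each message at most $\epsilon$ in rate. Their proof rests on two coding theorems. We give a short proof that uses no outside result. Its one lemma says that in such a network, giving up one bit of each message reduces the error probability of a code from $p$ to at most $p^2$. The lemma adapts a classical averaging step from the theory of covering codes. Repeating it yields the theorem, with codes that make no errors.

## I. Introduction

When the capacity region of a network cannot be computed, it is still useful to know how it responds to a small change in the network. Ho, Effros and Jalali [1, Theorem 1] proved that if all messages enter an acyclic noiseless network through one *super-source*, then deleting a link of capacity $\epsilon$ lowers each rate by at most $\epsilon$, whatever the demands (see also [2, Sec. V-C]). Their proof first passes to zero-error codes by a theorem of Chan and Grant [3]. It then freezes the symbol on the link and applies the capacity theorem for deterministic broadcast channels [4], [5].

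The simplest earlier route that we know is due to Langberg and Effros [6]. Freezing the link leaves a code that is correct on a small fraction of the message vectors [6, Theorem 3]; see also [7, Lemma 6]. Each message set is then partitioned so that every product of cells contains a correctly decoded vector [6, Theorem 1]. The work lies in finding the partitions. They are drawn at random, a diagonal is singled out in each product of cells, the dependence among its entries is bounded, and a union bound is taken over all products [6, Lemma 3.1 and Claim 3.1]. As written, these estimates assume a common rate $R$ and a success probability above $2^{-nR/3}$ at block length $n$.

In this paper we keep the freezing step of [1] and the idea, used in [3] and [6], of letting the super-source choose a correctly decoded representative of its message vector. We replace the construction of the partitions by a step that removes one bit at a time and involves only two independent random vectors. Unequal rates and small success probabilities need no separate treatment.

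The averaging behind this step is not new. It is the method of Goblick [8] for building linear covering codes (see also Cohen [9] and Delsarte and Piret [10]), which Mazumdar [11] used to turn storage codes into index codes. Our contribution is to apply it to all messages at once, in a form that each sink can undo one message at a time.

Section II fixes the model. Section III proves the lemma, and Section IV deduces the theorem. Section V concludes. Appendix A covers the variant in which the messages reach the super-source over links of limited capacity.

## II. System model

A network $\mathcal N$ is a finite acyclic directed graph in which each link $e$ is noiseless and has capacity $C_e\ge 0$. The messages are indexed by a finite set $\mathcal S$. The super-source $v_0$ observes the message vector $\mathbf M=(M_s)_{s\in\mathcal S}$, which is uniform on a product $\prod_s\mathcal X_s$ of finite sets. No other node observes a message directly. Each sink $t$ demands the messages indexed by an arbitrary set $\beta(t)\subseteq\mathcal S$.

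In a code of block length $n$, link $e$ carries one of $\lfloor 2^{nC_e}\rfloor$ symbols, and the nodes operate as follows.

1. The symbol on a link leaving $v_0$ is a function of $\mathbf M$.
2. The symbol on any other link is a function of the symbols entering its tail.
3. Each sink $t$ computes from its incoming symbols an estimate of $M_s$ for every $s\in\beta(t)$.

A link of capacity zero carries a constant, so it may be deleted.

A message vector is *good* for a code if all estimates are correct when it is sent, and *bad* otherwise. The *error probability* is the fraction of bad vectors. Requiring a small error for each demand separately, as in [1], gives the same achievable rates by the union bound.

A nonnegative rate vector $\mathbf R$ is *achievable* if, for every $\eta>0$, there are codes of arbitrarily large block length $n$ with $|\mathcal X_s|=\lceil 2^{nR_s}\rceil$ and error probability at most $\eta$. It is *achievable with zero error* if this holds with $\eta=0$. In the latter case all smaller rate vectors are also achievable with zero error, since messages can be discarded. The *capacity region* $\mathcal R(\mathcal N)$ is the closure of the set of achievable vectors. The closure is implicit in [1], through the two capacity theorems used there.

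Logarithms are to base 2, and binary strings are added bitwise modulo 2. We write $\mathbf 1$ for the all-one vector and $a^+=\max\{a,0\}$, applied to vectors coordinatewise.

## III. Squaring the error probability

Suppose that the super-source may send either $\mathbf x$ or a shifted vector $\mathbf x+\mathbf z$, and that the sinks treat the two as the same message vector. This costs at most one bit of each message, and it gives the super-source two chances of finding a good vector.

**Lemma 1.** *Suppose that a network as in Section II has a code with message sets $\{0,1\}^{k_s}$ and error probability $p$. Then it has a code of the same block length with message sets $\{0,1\}^{k'_s}$, where $(k_s-1)^+\le k'_s\le k_s$, and error probability at most $p^2$.*

*Proof.* Let $\mathbf X$ and $\mathbf Z$ be independent uniform message vectors. Then $\mathbf X$ and $\mathbf X+\mathbf Z$ are also independent and uniform, so both are bad with probability $p^2$. Hence some fixed $\mathbf z=(z_s)$ satisfies

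$$
\mathrm P(\mathbf X\text{ and }\mathbf X+\mathbf z\text{ are both bad})\le p^2. \tag{1}
$$

For each $s$, let $h_s:\{0,1\}^{k_s}\to\{0,1\}^{k'_s}$ be a surjective linear map with kernel $\{0,z_s\}$. Here $k'_s=k_s-1$ if $z_s\neq0$, and $k'_s=k_s$ otherwise. Put $h(\mathbf x)=(h_s(x_s))_{s\in\mathcal S}$.

Given a new message vector $\mathbf w$, the super-source selects a vector $\mathbf x$ with $h(\mathbf x)=\mathbf w$, taking a good one whenever one exists. The network runs the old code on $\mathbf x$, and each sink that demands message $s$ applies $h_s$ to its estimate of $x_s$. If $\mathbf x$ is good, the result is $w_s$.

The vector $h(\mathbf X)$ is uniform over the new message vectors, and both $\mathbf X$ and $\mathbf X+\mathbf z$ are among its preimages. The new code can therefore fail on $h(\mathbf X)$ only if both are bad. By (1), its error probability is at most $p^2$. ∎

## IV. Effect of removing a link

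Let $\mathcal N_2$ be obtained from $\mathcal N_1$ by lowering the capacity of one link $e$ from $C_e$ to $C_e-\epsilon$, where $0\le\epsilon\le C_e$. Removal of the link is the case $\epsilon=C_e$. Clearly $\mathcal R(\mathcal N_2)\subseteq\mathcal R(\mathcal N_1)$. The theorem of [1] is the bound in the other direction.

**Theorem 1.** *Let $\mathcal N_1$ be an acyclic network of noiseless links with all messages at a super-source and with arbitrary demands. If $\mathbf R\in\mathcal R(\mathcal N_1)$, then*

$$
(\mathbf R-\epsilon\mathbf 1)^+\in\mathcal R(\mathcal N_2).
$$

*In fact, $(\mathbf R-(\epsilon+\delta)\mathbf 1)^+$ is achievable on $\mathcal N_2$ with zero error for every $\delta>0$.*

*Proof.* It suffices to prove the second statement. Since $\delta$ is arbitrary, we may assume that $\mathbf R$ is achievable. Take a code for $\mathcal N_1$ of rate $\mathbf R$ and large block length $n$ for which at least half of the message vectors are good.

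We first move this code to $\mathcal N_2$. Among the symbols of link $e$, keep the $\lfloor 2^{n(C_e-\epsilon)}\rfloor$ that are produced by the most good vectors. Let the tail of $e$ replace any other symbol by a kept one. A good vector that produces a kept symbol passes through the network exactly as before, so it stays good. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the fraction of good vectors is now at least

$$
\frac12\cdot\frac{\lfloor 2^{n(C_e-\epsilon)}\rfloor}{\lfloor 2^{nC_e}\rfloor}\ \ge\ 2^{-n\epsilon-2}.
$$

Next, enlarge each message set to $\{0,1\}^{k_s}$ with $k_s=\lceil nR_s\rceil$, encoding the added message vectors arbitrarily. Each set at most doubles, so the fraction of good vectors is at least

$$
q=2^{-n\epsilon-|\mathcal S|-2}.
$$

Finally, let $K=\sum_s k_s$, and apply Lemma 1 a total of

$$
r=\left\lceil\log\frac{K+1}{q}\right\rceil=n\epsilon+O(\log n)
$$

times. The resulting code for $\mathcal N_2$ has error probability at most

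$$
(1-q)^{2^r}\le\exp(-q2^r)\le\exp(-K-1)<2^{-K}.
$$

It has at most $2^K$ message vectors, so none of them is bad. Message $s$ retains at least $(k_s-r)^+$ bits, which is at least $n(R_s-\epsilon-\delta)^+$ when $n$ is large. ∎

Taking $\epsilon=0$ shows that the zero-error and vanishing-error capacity regions of these networks coincide. Thus the result of [3] from which the original proof starts is obtained along the way.

## V. Conclusions

For acyclic noiseless networks with a super-source, the link removal theorem follows from two observations. Losing $n\epsilon$ bits on a link divides the success probability by at most about $2^{n\epsilon}$. About $n\epsilon$ squarings of the error probability repair this, and each costs at most one bit per message. The squaring step needs one node to see the whole message vector in order to select a good preimage, so the argument does not extend as it stands to messages that enter the network at separate nodes.

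## Appendix A: Links into the super-source

In [1] the super-source is introduced by joining each source to it with a link. The proof there, like the restatement in [2], then treats it as holding the messages, as we have done. For completeness, we check that the bound also holds when these links are kept and have limited capacity.

Let $\mathcal N$ be a network in which the only link leaving source $s$ goes to $v_0$ and has capacity $F_s$. Let $\mathcal N^\circ$ be the network obtained by deleting the sources and placing the messages at $v_0$. We claim that

$$
\mathcal R(\mathcal N)=\{\mathbf R\in\mathcal R(\mathcal N^\circ):\ R_s\le F_s\text{ for every demanded }s\}. \tag{A-1}
$$

Any code for $\mathcal N$ runs on $\mathcal N^\circ$, because $v_0$ can simulate the sources. Moreover, once the other messages are fixed, a sink of $\mathcal N$ can decode at most $2^{nF_s}$ values of $M_s$ correctly. For a demanded $s$, an error probability of at most $1/2$ therefore forces $nR_s\le nF_s+1$. This proves one inclusion.

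Conversely, let $\mathbf R$ belong to the right side of (A-1), and let $\delta>0$. By Theorem 1 with $\epsilon=0$, the vector $(\mathbf R-\delta\mathbf 1)^+$ is achievable on $\mathcal N^\circ$ with zero error. For large $n$, each demanded message of such a code fits uncoded on its link to $v_0$, and $v_0$ can substitute constants for the other messages. Letting $\delta\to0$ proves (A-1).

Now let $\mathbf R\in\mathcal R(\mathcal N)$, and lower the capacity of one link by $\epsilon$. If the link belongs to $\mathcal N^\circ$, then Theorem 1 and (A-1) place $(\mathbf R-\epsilon\mathbf 1)^+$ in the new capacity region. If the link leaves source $s$, then $\mathcal N^\circ$ is unchanged, and $(\mathbf R-\epsilon\mathbf 1)^+\in\mathcal R(\mathcal N^\circ)$ by discarding messages from zero-error codes. The only constraint in (A-1) that can change is the one for $s$, and $R_s\le F_s$ implies $(R_s-\epsilon)^+\le F_s-\epsilon$. The same conclusion follows.
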